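# Reachable Sets and Spurious Variance Reduction in Polynomial Chaos Models of Fully Actuated Quartic Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much uncertainty an open-loop control appears to remove when a mechanical system is replaced by its generalized Polynomial Chaos (gPC) model. The systems are fully actuated and uniformly damped. Their potential is quartic, with a positive definite leading part that does not decouple. The initial state is an invertible affine function of independent random inputs, the expansion has total degree $r\ge2$, and controls are unbounded.

For deterministic parameters, we prove that the closure of the reachable set at any positive time is a level set of explicit quadratic Noether quantities. These come from the inputs whose first $4r$ moments are Gaussian. We then compute the infimum of the predicted variance, also allowing random stiffness. For uniform inputs it is zero. For Gaussian inputs, with one degree of freedom or isotropic covariance, it is exactly $1/r$ times the Liouville lower bound obeyed by the physical system. For these two laws, one control can make any finite family of orders agree on the same impossible prediction, to arbitrary accuracy.

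## Nomenclature

| Symbol | Meaning |
|---|---|
| $\xi,\ \eta$ | Random inputs of the initial state and of the stiffness |
| $\mathcal P_r,\ \Pi$ | Polynomials of total degree at most $r$, and the projection onto them |
| $x,\ z$ | State of the physical system and of the gPC model |
| $I$ | Indices of the $\xi_i$ with Gaussian moments up to order $4r$ |
| $\mathfrak k$ | Skew-symmetric matrices supported on $I\times I$ |
| $R_A,\ J_A$ | Rotation generator and Noether quantity of $A\in\mathfrak k$ |
| $\hat h$ | Averaged Hamiltonian $\mathbb E[h(z)]$ |
| $\mathcal S^n$ | Homogeneous polynomials of degree $n$ on phase space |

## I. Introduction

Planning under uncertainty calls for a finite description of how a control affects the distribution of the state. Polynomial Chaos provides one by expanding the state in orthogonal polynomials of the random inputs and projecting the dynamics [2]. Boutselis, Pan, De La Torre and Theodorou [1] apply Differential Dynamic Programming to the resulting equations, and compute deterministic controls that steer the mean while reducing the variance. They also show that the model of a forced Lagrangian system is again such a system.

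A deterministic force cannot reduce uncertainty at will. By Liouville's theorem it has no effect on phase volume, and this bounds the variance from below [6], [7]. The optimizer, however, sees only the model. It is therefore natural to ask whether the model obeys the same bound and, if it does not, what bound it obeys instead.

Existing work does not appear to address this question. Pasini and Sahai [3] proved that gPC models of Hamiltonian systems are Hamiltonian, and Pulch [4] treated linear port-Hamiltonian systems. A Hamiltonian model preserves volume in the space of coefficients, which does not by itself constrain the distribution that a single coefficient vector represents. Frison and Kirches [5] studied gPC control problems as the order grows, whereas we fix the order and let the control vary. Reachable densities of the untruncated Liouville equation were studied in [8].

Truncation is known to create controllability in other settings. Every Galerkin approximation of the forced quantum harmonic oscillator is controllable, although the oscillator is not; see [9]. Truncated Legendre expansions of linear ensembles were analyzed in [10]. We know of no earlier determination of the reachable set of a nonlinear gPC model at arbitrary order.

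We obtain such a description, up to closure, for the quartic systems of Assumption II.1 with unbounded controls and deterministic parameters. The only obstruction is a family of Noether quantities generated by rotations of the inputs that are Gaussian up to order $4r$. This yields the exact infimum of the predicted variance, and the formula remains valid with random stiffness. For Gaussian inputs the infimum is proportional to $1/r$, so raising the order lowers it. For Gaussian and uniform inputs, we also show that models of different orders can be steered independently by the same control.

Several ideas in the proofs are borrowed. The conservation law is a finite-dimensional form of the relabeling symmetry of fluids [11], related to the vorticity of Dyson's gas cloud [12]. Fast motions are built by the saturation technique of Jurdjevic and Kupka [13]; see [14] for recent developments. Matching jets by shears belongs to Andersén–Lempert theory [16], and our use of polynomial flows is in the spirit of [17]. The main new step is to show that the truncation error itself supplies the directions missing from the physical system.

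Section II formulates the problem and Section III derives the conservation laws. Section IV contains the main results, which Section V applies to the Duffing oscillator. Section VI discusses limitations and Section VII concludes. The appendices prove the two propositions on which the main results rest.

## II. Problem formulation and preliminaries

### A. Problem statement

Let $x=(q,p)\in\mathbb R^d$ with $d=2N$. We consider

$$\dot q=p,\qquad \dot p=-cp-\nabla V(q)-\Gamma(\eta)q+u,\qquad x(0)=\bar x+S\xi. \tag{1}$$

Here $c\ge0$, and $u:[0,T]\to\mathbb R^N$ is deterministic and integrable. The symmetric matrix $\Gamma$ is polynomial in a finite random vector $\eta$, which may be absent.

**Assumption II.1.**

1. $V$ is a polynomial of degree four whose quartic part $V_4$ is positive definite.
2. There is no proper nonzero subspace $U\subset\mathbb R^N$ such that $V_4(a+b)=V_4(a)+V_4(b)$ for all $a\in U$, $b\in U^\perp$.
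3. $S$ is invertible and the expansion order is $r\ge2$.
4. The components of $(\xi,\eta)$ are independent. Each has mean zero, variance one, moments of all orders, and at least $r+1$ points in its support.

Condition 2 is automatic for $N=1$. It also holds for the chain $V_4=\sum_{i=1}^N\gamma_i(q_i-q_{i-1})^4$, with $q_0=0$ and $\gamma_i>0$.

### B. The Polynomial Chaos model

Let $\mathcal P_r$ be the polynomials in $(\xi,\eta)$ of total degree at most $r$. Write $\langle a,b\rangle=\mathbb E[a\cdot b]$, let $\Pi$ be the orthogonal projection onto $\mathcal P_r$, and put $\Pi^\perp=1-\Pi$. The Galerkin model of [1] evolves $z=(q,p)\in\mathcal P_r^d$ by

$$\dot q=p,\qquad \dot p=-cp-\Pi[\nabla V(q)+\Gamma q]+u,\qquad z(0)=\bar x+S\xi. \tag{2}$$

Its energy is coercive, so solutions exist for all positive times. We measure uncertainty by $\operatorname{var}z=\mathbb E|z-\mathbb Ez|^2$. For the physical system, the following bound is classical.

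**Proposition II.1.** If $\xi$ has a density with differential entropy $\mathsf h$, then for every control

$$\operatorname{var}x(T)\ge 2N\,e^{-cT}|\det S|^{1/N}\,\frac{e^{\mathsf h/N}}{2\pi e}. \tag{3}$$

The last factor equals $1$ for Gaussian inputs and $6/(\pi e)$ for uniform inputs.

*Proof.* Given $\eta$, the flow has Jacobian $e^{-NcT}$. Thus $x(T)$ has conditional entropy $\mathsf h+\log|\det S|-NcT$. The isotropic Gaussian maximizes entropy at given total variance, which bounds the conditional variance by (3). The variance is at least the mean conditional variance. ∎

### C. Tools

We use three published results.

- **(T1)** For a family of complete analytic vector fields, the rank of the generated Lie algebra is constant along their trajectories [15, Ch. 5].
- **(T2)** Let a family of complete smooth vector fields on a connected manifold generate a Lie algebra of full rank everywhere. Suppose each member either has its negative in the family or has a dense set of recurrent points. Then any point can be joined to any other by finitely many forward trajectories [15, Ch. 8].
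- **(T3)** Suppose a smooth irreducible complex variety is, outside a closed set of codimension at least two, a Zariski locally trivial bundle of affine spaces over an open subset of affine space. Then its divisor class group vanishes [18, Props. 1.8, 1.9]. In particular, every irreducible hypersurface is the zero set of a regular function.

## III. Conservation laws of Polynomial Chaos representations

Let $I$ be the set of indices $i$ for which $\xi_i$ has the standard Gaussian moments up to order $4r$. Let $\mathfrak k$ be the space of skew-symmetric $d\times d$ matrices supported on $I\times I$. For $A\in\mathfrak k$, define

$$R_A=(A\xi)\cdot\nabla_\xi,\qquad J_A(z)=\langle p,R_Aq\rangle .$$

The operator $R_A$ preserves $\mathcal P_r$. Independence and the rotation invariance of the Gaussian law give

$$\mathbb E[R_Af]=0\quad\text{for every polynomial } f \text{ of degree at most } 4r \text{ in }\xi. \tag{4}$$

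In particular, $R_A$ is skew on $\mathcal P_r$, and $J_A$ is unchanged by deterministic translations of $z$.

**Theorem III.1.** Under Assumption II.1, for every control, $z(T)$ belongs to

$$Y_r(T)=\{z\in\mathcal P_r^d:\ J_A(z)=e^{-cT}J_A(z(0))\ \text{ for all }A\in\mathfrak k\}.$$

*Proof.* Let $h(x;\eta)$ be a polynomial of degree at most four in $x$. Along $\dot q=\Pi\partial_ph$, $\dot p=-\Pi\partial_qh$, equation (4) gives

$$\dot J_A=\langle\dot p,R_Aq\rangle-\langle R_Ap,\dot q\rangle=-\mathbb E[R_A(h(z;\eta))]=0. \tag{5}$$

At each time, (2) is such a field plus the damping term, which contributes $-cJ_A$. ∎

**Remark III.1.** For $c=0$, the variational integrator of [1] conserves $J_A$ exactly. Its equations are $p^k=-D_1\hat L_d-\Delta t\,u^k$ and $p^{k+1}=D_2\hat L_d$, where $\hat L_d=\mathbb E[L_d(q^k,q^{k+1})]$. Hence $J_A^{k+1}-J_A^k=\mathbb E[R_A(L_d+\Delta t\,u^k\cdot q^k)]=0$.

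## IV. Control of Polynomial Chaos-based mechanical systems

### A. Reachable sets

The first result states that Theorem III.1 is the only obstruction when the parameters are deterministic.

**Theorem IV.1.** Suppose Assumption II.1 holds and $T>0$. If $\eta$ is absent, the closure of the set reachable by (2) at time $T$ equals $Y_r(T)$. In general, this closure contains every point of $Y_r(T)$ that does not depend on $\eta$.

The second result states that models of different orders do not constrain each other.

**Theorem IV.2.** Suppose each $\xi_i$ is Gaussian or uniform, and Assumption II.1 holds for every order in a finite set $\mathcal R$. Let $T,\varepsilon>0$, and choose points $w_r\in Y_r(T)$ that do not depend on $\eta$. Then a single control gives $\|z_r(T)-w_r\|<\varepsilon$ for all $r\in\mathcal R$.

Both theorems are proved in Section IV-D. We first derive their main consequence.

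### B. The least predicted variance

Let $\Omega=\begin{pmatrix}0&1_N\\-1_N&0\end{pmatrix}$, and let $\Lambda$ be the $I\times I$ block of $S^\top\Omega S$. An orthogonal change of variables brings $\Lambda$ to blocks $\begin{pmatrix}0&\nu_j\\-\nu_j&0\end{pmatrix}$, with $\nu_j\ge0$ and $1\le j\le\lfloor|I|/2\rfloor$. One zero row and column remain if $|I|$ is odd.

**Theorem IV.3.** Under Assumption II.1, for every $T>0$ and $x^{goal}\in\mathbb R^d$,

$$\inf_u\operatorname{var}z(T)=\inf_u\mathbb E|z(T)-x^{goal}|^2=\frac{2e^{-cT}}{r}\sum_j\nu_j. \tag{6}$$

*Proof.* Only moments of order at most $2r$ occur below. We may therefore compute as if $\xi_I$ were Gaussian, and rotate it so that $\Lambda$ has the block form. Number these variables first and put $\zeta_j=\xi_{2j-1}+\mathrm i\xi_{2j}$. Then

$$J_A(z(0))=\tfrac12\operatorname{tr}(A^\top S^\top\Omega S)=\sum_j\nu_jA_{2j-1,2j}.$$

Choose $A$ block diagonal with $A_{2j-1,2j}=1$. The monomials in $\zeta_j$, $\bar\zeta_j$ and the remaining inputs are eigenvectors of $R_A$. On $\mathcal P_r$, their eigenvalues have modulus at most $r$. Since $R_A$ is skew, its norm is at most $r$. Theorem III.1 yields

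$$e^{-cT}\sum_j\nu_j\le r\,\|q-\mathbb Eq\|\,\|p-\mathbb Ep\|\le\frac r2\operatorname{var}z(T).$$

For the converse, define $w=(q,p)$ by $q_j+\mathrm ip_j=c_j\zeta_j^r$ for $j\le\lfloor|I|/2\rfloor$, with all other components zero. For any $A\in\mathfrak k$, the function $R_A\zeta_j$ equals $-\mathrm iA_{2j-1,2j}\zeta_j$ plus a centered variable independent of $\zeta_j$. Hence

$$J_A(w)=-\frac12\sum_j\operatorname{Im}\mathbb E\big[\overline{c_j\zeta_j^r}\,R_A(c_j\zeta_j^r)\big]=\frac r2\sum_jA_{2j-1,2j}\,\mathbb E|c_j\zeta_j^r|^2 .$$

Choose $c_j$ so that $\mathbb E|c_j\zeta_j^r|^2=2e^{-cT}\nu_j/r$. Then $x^{goal}+w$ lies in $Y_r(T)$, has mean $x^{goal}$, and has the variance in (6). Theorem IV.1 completes the proof. ∎

**Remark IV.1.** For Gaussian inputs, $\prod_j\nu_j=|\det S|$. If $N=1$ or $SS^\top$ is a multiple of the identity, the $\nu_j$ coincide, and (6) is exactly $1/r$ times (3). For uniform inputs, $I$ is empty and (6) is zero.

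**Remark IV.2.** For Gaussian or uniform inputs, $Y_{r_0}(T)\subset Y_r(T)$ whenever $r\ge r_0\ge2$. By Theorem IV.2, one control brings all models of orders $r_0,\dots,r_1$ arbitrarily close to the same random variable, namely the minimizer for order $r_0$. Agreement between finitely many orders therefore does not, by itself, certify a prediction.

### C. Motions that take arbitrarily little time

We prove Theorems IV.1 and IV.2 together. The state space is $\prod_{r\in\mathcal R}\mathcal P_r^d$, where $\mathcal R=\{r\}$ for Theorem IV.1. Vector fields act by the same formula on each factor. Hamiltonians, such as $\hat h=\mathbb E[h(z)]$, are summed over the factors.

Replace $p$ by $p+cq/2$ and $V$ by $V-c^2|q|^2/8$. This preserves every $J_A$ and Assumption II.1, and turns the drift into

$$F(z)=\big(p,\,-\Pi[\nabla V(q)+\Gamma q]\big)-\tfrac c2z .$$

Let $\mathcal K$ be the convex cone generated by the Hessians $\nabla^2V_4(a)$, $a\in\mathbb R^N$.

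**Lemma IV.1.** The cone $\mathcal K$ contains a positive definite matrix. Under the Poisson bracket, $|p|^2$ and the forms $q^\top Kq$, $K\in\mathcal K$, generate $\mathcal S^2$.

*Proof.* If the first claim fails, separation gives a nonzero $B\succeq0$ with $\operatorname{tr}(BK)\le0$ on $\mathcal K$. For $a\sim\mathcal N(0,B)$, integration by parts gives $\mathbb E\operatorname{tr}(B\nabla^2V_4(a))=4\mathbb EV_4(a)>0$, a contradiction.

Let $\mathcal J$ be the space of symmetric $B$ for which $q^\top Bq$ is generated. The bracket $\{\{|p|^2,q^\top Bq\},q^\top Cq\}$ shows that $\mathcal J$ is closed under $B\circ C=BC+CB$. It is then closed under powers and under

$$BXC+CXB=\tfrac12\big[B\circ(X\circ C)+C\circ(X\circ B)-X\circ(B\circ C)\big].$$

Let $V_4$ attain its maximum $\mu$ on the unit sphere at $b$. Then $\nabla^2V_4(b)b=12\mu b$, while $\nabla^2V_4(b)\preceq4\mu$ on $b^\perp$. Thus $bb^\top$ is a polynomial without constant term in this Hessian, and it lies in $\mathcal J$.

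Put $U=\{a:ab^\top+ba^\top\in\mathcal J\}$, which contains $b$. For $a\in U$ and $B\in\mathcal J$, take $X=ab^\top+ba^\top$ and $C=bb^\top$ above. This gives $B(a+(a\cdot b)b)\in U$. The case $a=b$ gives $Bb\in U$, and hence $Ba\in U$.

All Hessians therefore preserve $U$, so $V_4$ splits along $U\oplus U^\perp$. Assumption II.1 forces $U=\mathbb R^N$. For $a\perp b$ we have $X^2=aa^\top+|a|^2bb^\top$, so $\mathcal J$ contains all symmetric matrices. Two brackets with $|p|^2$ give all forms $p^\top Bp$, and $\{q_i^2,p_ip_j\}$ gives $q_ip_j$. ∎

Write $z\xrightarrow{\tau}w$ if, for every $\varepsilon>0$, some piecewise constant control of duration within $\varepsilon$ of $\tau$ steers $z$ to within $\varepsilon$ of $w$. This relation is closed in $(\tau,w)$. By continuous dependence on initial data it is also transitive, with durations adding.

A polynomial field $X$ has *cost* $\theta$ if $z\xrightarrow{\theta t}e^{tX}z$ whenever $t\ge0$ and the flow is defined. It is *fast* if it has cost zero. Costs scale under positive multiples, add under sums by the Trotter formula, and pass to locally uniform limits. They are unchanged by conjugation with an affine map $\Phi$ such that $z\xrightarrow{0}\Phi^{\pm1}z$ for all $z$.

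**Lemma IV.2.** All deterministic translations, the fields $\pm(q,-p)$, and $X_0=(p,-\Pi\nabla V_4(q))$ are fast. The field $-\frac c2z$ has cost one.

*Proof.* The fields $F+(0,sa)$ have cost one. Dividing by $s\to\infty$ shows that $(0,a)$ is fast. Next, $s^{-1}F(z+s(0,a))\to(a,-ca/2)$, so all translations are fast. Moreover,

$$F(z+s(a,0))=\text{(a deterministic translation)}-s^2(0,\nabla^2V_4(a)q)+O(s).$$

Hence $(0,-Kq)$ is fast for every $K\in\mathcal K$.

For positive definite $K\in\mathcal K$, put $M_K(q,p)=(p,-Kq)$. These matrices generate $\mathfrak{sp}(2N)$ by Lemma IV.1, since small perturbations of $K$ remain positive definite. Each group $e^{tM_K}$ has compact closure. By (T2) on $Sp(2N,\mathbb R)$, every squeeze $\Phi_s(q,p)=(sq,p/s)$, $s>0$, is a finite product of matrices $e^{t_jM_{K_j}}$ with $t_j\ge0$.

Follow the cost-one fields $F+\omega^2(0,-K_jq)$ for times $t_j/\omega$. In the variables $e^{ct/2}(q,p/\omega)$ and the time $\omega t$, these fields equal $M_{K_j}+O(\omega^{-2})$ on bounded sets. In the original variables, the endpoint is thus $\Phi_sz+O(\omega^{-1})$. Letting $\omega\to\infty$ shows that $\pm(q,-p)$ is fast.

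Conjugation by $\Phi_s$ now gives the cost-one fields

$$F_s=\big(s^{-2}p,\,-s\Pi[\nabla V(sq)+s\Gamma q]\big)-\tfrac c2z .$$

The limit of $s^2F_s$ as $s\to0$ is $(p,0)$. The limit of $s^{-4}F_s$ as $s\to\infty$ is $(0,-\Pi\nabla V_4)$. Both are fast, so $X_0$ and $M_K$ are fast.

Since $e^{-tM_K}$ is a limit of forward flows of $M_K$, the field $-M_K$ is fast. So is $-(p,0)=-M_K+(0,-Kq)$. Finally, $F_s-s^{-2}(p,0)\to-\frac c2z$ as $s\to0$. ∎

### D. Proof of Theorems IV.1 and IV.2

By independence, $\Pi$ maps functions of $\xi$ to functions of $\xi$. The fields of Lemma IV.2 therefore preserve the states that do not depend on $\eta$. From now on we restrict to these states.

Let $\mathfrak g$ be the Lie algebra generated by the functions $\hat h$, $\deg h\le4$. Its bracket is the canonical one, so that

$$\{\hat f,\hat h\}=\langle\Pi\partial_qf,\Pi\partial_ph\rangle-\langle\Pi\partial_pf,\Pi\partial_qh\rangle. \tag{7}$$

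This equals $\widehat{\{f,h\}}$ when $\deg f\le2$.

The fast fields of Lemma IV.2 correspond to the linear functions, $\pm q\cdot p$, and $\frac12|p|^2+V_4$. They already generate $\mathfrak g$. Indeed, bracketing with $q\cdot p$ separates $|p|^2$ from $V_4$. Bracketing with linear functions gives a nonzero cubic and the forms $(a\cdot\nabla)^2V_4=q^\top\nabla^2V_4(a)q$. Lemma IV.1 then gives $\mathcal S^2\cong\mathfrak{sp}(2N)$, which acts irreducibly on $\mathcal S^3$ and $\mathcal S^4$.

Put $z^0=(S\xi)_{r\in\mathcal R}$ and $Y=\prod_rY_r(0)$. Call $z\in Y$ *regular* if $R_Az_r\ne0$ for every $r$ and every nonzero $A\in\mathfrak k$. This says that the defining constraints of $Y$ are independent at $z$. The regular points thus form a manifold $Y^{\rm reg}$, which contains $z^0$. By (5), the Hamiltonian fields of $\mathfrak g$ are tangent to it, and their flows preserve it.

**Proposition IV.1.** Under the hypotheses of either theorem, if $dg(z^0)\delta=0$ for all $g\in\mathfrak g$, then $\delta_r=SA_r\xi$ with $A_r\in\mathfrak k$ for every $r$.

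*Proof.* See Appendix A. ∎

By counting dimensions, the Hamiltonian fields of $\mathfrak g$ span $T_{z^0}Y^{\rm reg}$. Let $\mathcal O$ be the open set of points of $Y^{\rm reg}$ at which they span the tangent space.

**Proposition IV.2.** The set $\mathcal O$ is connected and dense in $Y$. The recurrent points of $X_0$ are dense in $\mathcal O$.

*Proof.* See Appendix B. ∎

By (T1), the fast fields of Lemma IV.2 preserve $\mathcal O$. By (T2), they join $z^0$ to every point of $\mathcal O$. Since $z(0)$ is a translate of $z^0$, we obtain $z(0)\xrightarrow0y$ for every $y\in Y$.

Let $w$ be the target. Each $J_A$ is quadratic, so $e^{cT/2}w\in Y$. The last assertion of Lemma IV.2 gives, for $0<T'<T$,

$$z(0)\xrightarrow{0}e^{cT/2}w\xrightarrow{T'}e^{c(T-T')/2}w .$$

Extend the approximating controls by zero up to time $T$, and let $T'\to T$. The endpoints approach $w$. Together with Theorem III.1, this proves both theorems. ∎

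## V. Example: Duffing oscillator

Consider the oscillator of [1],

$$\ddot q+\tfrac14\dot q+\lambda q+q^3=u,\qquad\lambda\sim\mathcal N(3,0.1^2),\qquad T=1.8 .$$

In [1] the initial velocity is deterministic. Here we take the initial position and velocity to be independent, each with standard deviation $0.08$. Formulas (3) and (6) give the following values.

| Initial law and model | Physical lower bound | Infimum in the model |
|---|---|---|
| Gaussian, $r=3$ | $8.16\cdot10^{-3}$ | $2.72\cdot10^{-3}$ |
| Gaussian, $r=10$ | $8.16\cdot10^{-3}$ | $8.16\cdot10^{-4}$ |
| Gaussian, $r=3$, quadrature with 4, 5 or 6 nodes | $8.16\cdot10^{-3}$ | $0$ |
| Uniform, any $r\ge2$ | $5.73\cdot10^{-3}$ | $0$ |

The third row follows from Theorem IV.3 applied to a discrete law. Evaluating (2) by tensor Gauss–Hermite quadrature with $l\ge r+1$ nodes gives the exact Galerkin model of the quadrature measure. Its marginal moments are Gaussian up to order $2l-1$, but not at order $2l$. Hence the infimum is zero for $r+1\le l\le2r$, and takes its Gaussian value for $l\ge2r+1$.

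These values govern the optimal control problem when effort is cheap. The controls constructed above have finite energy. Therefore, as $\rho\to0$, the optimal value of

$$\mathbb E|z(T)-x^{goal}|^2+\rho\int_0^T|u|^2dt$$

tends to the last column. On the physical system, the same cost never falls below the middle column.

## VI. Discussion

The proofs use large and rapidly varying controls, and we do not estimate their size. The results therefore do not contradict convergence as $r\to\infty$ for a fixed control. Nor do they show that the simulations of [1] are inaccurate. They show that no fixed order is accurate over all controls, and that a weakly penalized optimizer is rewarded for exploiting the error.

Full actuation, the quartic potential and the invertibility of $S$ are all used. With random stiffness, we determine the least variance but not the whole reachable set. In discrete time, only the conservation law of Remark III.1 is proved.

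As a practical check, a computed solution can be compared with (3) at no simulation cost. A predicted variance below that value is spurious, however many orders agree on it.

## VII. Conclusion

For the systems of Assumption II.1 with deterministic parameters and unbounded controls, rotations of the inputs that are Gaussian up to order $4r$ account for every obstruction to approximate controllability of the gPC model. With or without random stiffness, the model replaces the Liouville bound (3) by the sharp bound (6). That bound decreases like $1/r$ for Gaussian inputs and vanishes for uniform inputs.

## Appendix A. Rank of the Lie algebra at the initial state

We prove Proposition IV.1. Use $S^{-1}x$ as linear coordinates on phase space, keeping the induced Poisson bracket. Then $z^0=\xi$, polynomials on phase space are polynomials in $\xi$, and each $\delta_r$ is a polynomial vector field.

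For $a,b\in\mathcal S^{r+1}$, put $[a,b]_r=\langle\Pi^\perp a,\Pi^\perp b\rangle$. The operator $\Pi^\perp$ sends a monomial of degree $r+1$ to the corresponding product of monic orthogonal polynomials. Thus distinct monomials are orthogonal for $[\cdot,\cdot]_r$. *Mixed* monomials, meaning those involving at least two variables, have positive norm by Assumption II.1.

A *word* of length $j$ is a map $\mathcal P_r^d\to\mathcal P_r$ built from $j$ factors $\ell(z)$, with each $\ell$ a linear form, using the product $a*b=\Pi(ab)$. Its *symbol* is the ordinary product of these forms.

### Step 1: The truncation error belongs to $\mathfrak g$

**Lemma A.1.** Let $f_j\in\mathcal S^j$ for $1\le j\le n$, with $f_1\ne0$. There are linear combinations $W_j$ of words of length $j$, with symbols $f_j$ and with formulas independent of $r$, such that

$$g=\sum_{\alpha+\beta=n}\langle\Pi^\perp Q_\alpha,\Pi^\perp Q_\beta\rangle\in\mathfrak g,\qquad Q_\alpha=\sum_{i+j=\alpha}W_iW_j . \tag{8}$$

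*Proof.* Write $m=f_1$, and choose a linear form $m'$ with $\{m,m'\}=1$. By (7),

$$G=\widehat{m^4}-\tfrac13\{\widehat{m^3},\widehat{m^2m'}\}=\|\Pi^\perp(m(z)^2)\|^2\in\mathfrak g .$$

Let $X_h$ denote the Hamiltonian field of $h$. Consider the group generated by the shears $x\mapsto x+t\ell(x)^2X_\ell$, which are the flows of $\ell^3/3$. For every $j\ge2$ and $h\in\mathcal S^{j+1}$, it contains a map $x+X_h(x)+O(|x|^{j+1})$. To see this, note that composition adds leading terms, that commutators bracket them, and that powers of linear forms span each $\mathcal S^j$. The claim then follows by induction from $\{\ell^{j+1},\ell^2\ell'\}=(j+1)\{\ell,\ell'\}\ell^{j+2}$.

Since $\{m,h\}$ ranges over all of $\mathcal S^j$, successive corrections give a product of shears $\phi$ with

$$m\circ\phi=f_1+\dots+f_n+O(|x|^{n+1}).$$

Replace each shear by the flow $z\mapsto z+t\,\Pi(\ell(z)^2)X_\ell$ of $\widehat{\ell^3}/3$, and call the product $\hat\phi$. Then $m\circ\hat\phi=\sum_jW_j$ has the required symbols.

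Composing an element of $\mathfrak g$ with one such flow gives a polynomial in $t$ whose coefficients are iterated brackets. Hence $G\circ\hat\phi\in\mathfrak g$. The algebra $\mathfrak g$ has homogeneous generators, so it contains the degree-$n$ part of this function, which is (8). ∎

### Step 2: The first nonvanishing derivative

Fix an order $r$. Let $\delta_r\ne0$ have degree $k\le r$ and leading homogeneous part $v$.

At $z^0$, a word of length $j$ has degree at most $j$, and equals its symbol if $j\le r$. Its derivative along $\delta_r$ has degree at most $j-1+k$. If $j-1+k\le r$, no projection acts, and this derivative is $\delta_r\cdot\nabla$ applied to the symbol.

The contribution of order $r$ to $dg(z^0)\delta$ is

$$2\sum_{\alpha+\beta=n}\langle\Pi^\perp(dQ_\alpha\,\delta_r),\Pi^\perp Q_\beta\rangle .$$

A term vanishes unless $\alpha-1+k>r$ and $\beta>r$. The contribution is therefore zero when $n<n_r:=2r+3-k$. When $n=n_r$, it equals $4B_r$, where

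$$B_r=\Bigg[\sum_{i=1}^{\min(r,\alpha-1)}f_i\,v\cdot\nabla f_{\alpha-i},\ \ \sum_{i=1}^rf_if_{r+1-i}\Bigg]_r,\qquad\alpha=r+2-k. \tag{9}$$

For $k=0$, the omitted term $i=r+1$ is a constant multiple of $W_{r+1}\in\mathcal P_r$, and is killed by $\Pi^\perp$.

Suppose $\delta\ne0$ annihilates $d\mathfrak g(z^0)$. Let $n$ be the least $n_r$ among its nonzero components. Then

$$\sum_{r:\,n_r=n}B_r=0 \tag{10}$$

for all choices of the $f_j$. The restriction $f_1\ne0$ is removed by continuity.

**Lemma A.2.** If $k\ge2$, then $B_r$ depends nontrivially on $f_r$.

*Proof.* The first argument in (9) does not involve $f_r$. The second involves it only through $2f_1f_r$. Take $f_i=\ell^i$ for $i<r$, so that the first argument is a positive multiple of $\ell^{\alpha-1}\ell(v)$.

If $B_r$ did not depend on $f_r$, then $[\ell^{\alpha-1}\ell(v),\ell b]_r=0$ for all $b\in\mathcal S^r$. Since $\alpha\ge2$, we may take $b=\ell^{\alpha-2}\ell(v)$. It follows that $\ell^{\alpha-1}\ell(v)$ has no mixed monomial, for any $\ell$.

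The choice $\ell=\xi_i$ gives $v_i=c_i\xi_i^k$. For $\ell=\xi_i+t\xi_j$ with $i\ne j$, the coefficient of $t$ is

$$(\alpha-1)c_i\,\xi_i^r\xi_j+c_j\,\xi_i^{\alpha-1}\xi_j^k .$$

These are distinct mixed monomials. Hence $v=0$, a contradiction. ∎

### Step 3: One order, arbitrary laws

By (10) and Lemma A.2, $\delta$ has degree at most one. For $\deg h\le4$, we have $0=d\hat h(z^0)\delta=\mathbb E[\delta\cdot\nabla h]$. Linear and quadratic $h$ show that $\delta=A\xi$ with $A$ skew.

We prove by induction on $n\le4r$ that $e^{tA}\xi$ and $\xi$ have the same moments of order $n$. It suffices to show $\mathbb E[\delta\cdot\nabla\ell^n]=0$ for every linear form $\ell$. For $n\le4$, take $h=\ell^n$.

For $n>4$, choose $\ell'$ with $\{\ell,\ell'\}=1$. The field of $\widehat{\ell^2\ell'}$ moves $\ell(z)$ with velocity $\ell(z)*\ell(z)$. Differentiating $\widehat{\ell^4}$ along it $n-4$ times gives an element $g\in\mathfrak g$. It is a sum, with positive coefficients, of all expressions $\mathbb E[w_1w_2w_3w_4]$ in which the $w_i$ are words in $\ell$ of total length $n$.

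Each expression contracts the symmetric forms $\mathbb E[a_1a_2a_3]$ and $\mathbb E[a_1a_2a_3a_4]$ on $\mathcal P_r$ along a tree with $n$ leaves. It can be computed toward any edge or internal vertex. Evaluate it at $z=e^{tA}\xi$. There are two cases.

- *Some edge has more than $r$ leaves on both sides.* The value is the inner product of two elements of $\mathcal P_r$, each computed from at most $n-r-1$ leaves. This inner product and all the projections use only moments of $e^{tA}\xi$ of order below $n$. By induction, the value does not depend on $t$.
- *No such edge exists.* Orient each edge away from a side with at most $r$ leaves, directing leaf edges inward. At a sink, every branch has at most $r$ leaves, so no projection acts. The value is $\mathbb E[\ell(e^{tA}\xi)^n]$.

The second case occurs, because $n\le4r$ allows four words of length at most $r$. Thus $dg(z^0)\delta$ is a positive multiple of $\mathbb E[\delta\cdot\nabla\ell^n]$, and the induction is complete.

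Let $\kappa_{n,i}$ be the $n$th cumulant of $\xi_i$. For $3\le n\le4r$, the joint cumulant polynomial $\sum_i\kappa_{n,i}\theta_i^n$ is invariant under $e^{tA}$. Therefore

$$\sum_{i\ne j}\kappa_{n,i}A_{ij}\theta_i^{n-1}\theta_j=0 .$$

These monomials are distinct. If $i\notin I$, one of these cumulants $\kappa_{n,i}$ is nonzero, so row $i$ of $A$ vanishes. Hence $A\in\mathfrak k$.

### Step 4: Several orders, Gaussian or uniform laws

By (5), the vectors $(A_r\xi)_r$ with $A_r\in\mathfrak k$ annihilate $d\mathfrak g(z^0)$. After subtracting one of them, we may assume that no $\delta_r$ of degree one has leading part $A\xi$ with $A\in\mathfrak k$. We must show $\delta=0$.

Suppose not. Let $r$ be the largest order in (10), and let $k=\deg\delta_r$. Any other order in (10) is $r-j$ with $j\ge1$, and its component has degree $k-2j\ge0$. The term $B_{r-j}$ involves only those $f_i$ with $i\le\max(r-j,\,r+1-k+j)$. It can thus involve $f_r$ only when $k=2$ and $j=1$. By Lemma A.2, three cases remain.

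*Case 1: $k=2$ and $\delta_{r-1}=w$ is a nonzero constant.* Here $r\ge3$. Take $f_1=\ell$, $f_{r-1}=sa$, $f_r=tb$, and all other $f_i$ zero. The coefficient of $st$ in (10) gives

$$[v\cdot\nabla(\ell a),\ell b]_r+[\ell\,w\cdot\nabla b,\ell a]_{r-1}=0 .$$

Since $\ell\,w\cdot\nabla b=w\cdot\nabla(\ell b)-\ell(w)b$, the number $\ell(w)[b,\ell a]_{r-1}$ depends only on the products $\ell a$ and $\ell b$. Take $\ell a=\xi_i\xi_j^{r-1}$ and $\ell b=\xi_i\xi_j^r$ with $i\ne j$. For $\ell=\xi_i$ the number is zero. For $\ell=\xi_j$ it is a positive multiple of $w_j$. Hence $w=0$, a contradiction.

*Case 2: $k=1$.* Only $B_r$ occurs in (10). Write $v=A\xi$. Keeping only $f_1$ and $f_r$ shows that $[v\cdot\nabla P,P]_r=0$ for $P=\xi_i^r(\xi_i+t\xi_j)$, $i\ne j$. The coefficients of $1$ and $t$ give

$$A_{ii}=0,\qquad(r+1)A_{ij}+\beta_iA_{ji}=0 .$$

Here $\beta_i$ is the ratio of the squared norms of the monic orthogonal polynomials of $\xi_i$ of degrees $r+1$ and $r$. It equals $r+1$ for the Gaussian law, and $3(r+1)^2/(4(r+1)^2-1)<1$ for the uniform law. Exchanging $i$ and $j$ shows that $A_{ij}=0$ unless both inputs are Gaussian, in which case $A_{ij}=-A_{ji}$. Thus $A\in\mathfrak k$, which was excluded.

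*Case 3: $k=0$.* Again only $B_r$ occurs. Take $f_1=\ell$, $f_r=sa$, $f_{r+1}=tb$, and all other $f_i$ zero. The coefficient of $st$ gives $[\ell\,v\cdot\nabla b,\ell a]_r=0$. For these laws, $[\cdot,\cdot]_r$ is positive definite. Choosing $a=v\cdot\nabla b$ gives $v\cdot\nabla b=0$ for all $b$, so $v=0$, a contradiction. ∎

## Appendix B. From the initial state to the whole level set

We prove Proposition IV.2. Steps 1–3 are written for one order, and their conclusions pass to products. Put $\mathcal Q=\mathcal P_r^N$, $M=\dim\mathcal Q$ and $\Delta=\dim\mathfrak k\le N(2N-1)$.

### Step 1: Regular points are dense

Every nonzero real or complex $A\in\mathfrak k$ satisfies

$$\operatorname{rank}(R_A|_{\mathcal Q})\ge\Delta+2 . \tag{11}$$

Indeed, let $R_A$ have rank $s$ on linear forms, and choose $\ell$ with $R_A\ell\ne0$. For linear $m\in\ker R_A$,

$$R_A(\ell(m+t\ell))=(R_A\ell)(m+2t\ell).$$

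The rank on quadratic forms is therefore at least $d-s+1$. The rank on $\mathcal Q$ is then at least $N(d+1)\ge\Delta+2$.

Given $(q,p)\in Y$, put $\mathfrak h=\{A\in\mathfrak k:R_Ap=0\}$ and $U=\{R_Ap:A\in\mathfrak k\}^\perp$. Then $U$ has codimension $\Delta-\dim\mathfrak h$, and $(q+w,p)\in Y$ for every $w\in U$. This point fails to be regular only if $R_A(q+w)=0$ for some nonzero $A\in\mathfrak h$. By (11), each such condition has codimension at least $\dim\mathfrak h+2$ in $U$. Their union thus has positive codimension, and $Y^{\rm reg}$ is dense in $Y$.

### Step 2: An affine bundle

Work over $\mathbb C$. Let $\mathcal Q_s$ be the set of $q$ for which $\{A:R_Aq=0\}$ has dimension $s$. By (11), the pairs $(A,q)$ with $A\ne0$ and $R_Aq=0$ form a set of dimension at most $M-2$. Hence $\dim\mathcal Q_s\le M-2-s$ for $s\ge1$.

The equations of $Y$ are affine in $p$. The fiber over $q\in\mathcal Q_s$ is therefore empty or an affine space of dimension $M-\Delta+s$. The part $Y^\circ\subset Y^{\rm reg}$ lying over the open set $\mathcal Q_0$ is a Zariski locally trivial affine bundle of total dimension $2M-\Delta$. Its complement in $Y$ has dimension at most $2M-\Delta-2$.

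It follows that $Y^{\rm reg}_{\mathbb C}$ is irreducible and satisfies (T3). Over $\mathbb R$, the set $\mathcal Q_0$ is connected, since its complement has codimension at least two. Hence $Y^\circ$ and $Y^{\rm reg}$ are connected.

### Step 3: Recurrence

The flow of $X_0$ preserves Lebesgue measure and every $J_A$. It therefore preserves the induced smooth measure $dz/dJ$ on $Y^{\rm reg}$.

Let $H(q)$ be the Gram matrix of $A\mapsto R_Aq$. On $Y^\circ$, this measure is $\det H(q)^{-1/2}dq$ times Euclidean measure on the fibers. The measure of a bounded set is thus at most a constant times

$$\int_{\mathcal Q}\frac{e^{-\|q\|^2/2}}{\sqrt{\det H(q)}}\,dq
=C\int_{\mathfrak k}\int_{\mathcal Q}e^{-(\|q\|^2+\|R_Aq\|^2)/2}\,dq\,dA
=C'\int_{\mathfrak k}\frac{dA}{\sqrt{\det(1+R_A^*R_A)}} .$$

By (11) and compactness of the unit sphere of $\mathfrak k$, the last integrand is $O(|A|^{-\Delta-2})$. The integral is finite.

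The energy sublevel sets of $X_0$ are bounded and invariant. By Poincaré's theorem, almost every point of $Y^{\rm reg}$ is recurrent.

### Step 4: The rank drops only in codimension two

Return to the product over $\mathcal R$. Let $Z\subset Y^{\rm reg}_{\mathbb C}$ be the algebraic subset where the fields of $\mathfrak g$ fail to span the tangent space. By Proposition IV.1, $z^0\notin Z$.

The functions $\widehat{\ell^j}$, $1\le j\le4$, generate $\mathfrak g$. Their complex flows are

$$z\mapsto z+tj\,\Pi(\ell(z)^{j-1})X_\ell,\qquad t\in\mathbb C .$$

These flows preserve $Y^{\rm reg}_{\mathbb C}$ and, as in Lemma A.1, the complexification of $\mathfrak g$. They therefore preserve $Z$. Since $\mathbb C$ is connected, they preserve each irreducible component of $Z$.

Suppose one component is a hypersurface. By (T3), it is the zero set of a regular function $\psi$. Along a trajectory starting outside this hypersurface, $\psi$ is a polynomial in $t$ with no complex zero, and so is constant. Thus every field of $\mathfrak g$ annihilates $\psi$. These fields span the tangent spaces near $z^0$, so $\psi$ is constant there, and hence everywhere by irreducibility. This is a contradiction.

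Therefore $Z$ has codimension at least two. Its real points form a closed semialgebraic subset of codimension at least two in the connected manifold $Y^{\rm reg}$. Their complement $\mathcal O$ is connected and dense in $Y^{\rm reg}$. Steps 1 and 3 give the remaining assertions. ∎
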